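\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=purple]{hyperref}

\tikzset{
  cand/.style={rectangle,draw,fill=black,inner sep=0pt,minimum size=6pt},
  rival/.style={rectangle,draw,fill=white,inner sep=0pt,minimum size=6pt},
  voter/.style={circle,draw,fill=black,inner sep=0pt,minimum size=4pt}
}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\bx}{box}

\begin{document}

\title{Half-Planes and the Condorcet Dimension\\ of the Manhattan Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an odd number of voters rank candidates in the plane by distance, without ties, under the Manhattan norm or the infinity norm. Lassota, Vetta and von Stengel proved that the election has a dominating set of at most $4$ candidates, and hence Condorcet dimension at most~$4$. We give a proof that needs no medians, no distance calculations and no case analysis. Every candidate beats all other candidates on one side of a line through it. Only four directions occur for these half-planes, and we keep the largest half-plane in each direction. A short further argument lowers the bound on the Condorcet dimension of these elections to~$3$.
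\end{abstract}

\section{Introduction}\label{sec:intro}

In an \emph{election}, each of $n$ voters ranks a finite nonempty set $\mathcal{C}$ of candidates. As in~\cite{LVS}, we take the rankings to be strict and $n$ to be odd. A \emph{majority} is a set of more than $n/2$ voters, so any two majorities share a voter. Candidate $a$ \emph{beats} candidate $c$ if a majority prefers $a$ to~$c$. Of any two candidates, exactly one beats the other. A candidate that beats all the others is a \emph{Condorcet winner}.

Because there may be no such candidate, Elkind, Lang and Saffidine~\cite{ELS15} asked for a small set of candidates that win jointly. They call $S\subseteq\mathcal{C}$ a \emph{Condorcet winning set} if
\begin{equation}\label{eq:CWS}
\text{for each } z\in\mathcal{C}\setminus S,\ \text{ the voters who prefer some member of $S$ to $z$ form a majority.}
\end{equation}
The smallest size of such a set is the \emph{Condorcet dimension} of the election. Thus $S$ fails to be a Condorcet winning set exactly when some candidate is preferred to every member of $S$ by a single majority. A stronger requirement than~(\ref{eq:CWS}) is that $S$ be a \emph{dominating set} (of the majority digraph):
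\begin{equation}\label{eq:dom}
\text{for each } z\in\mathcal{C}\setminus S,\ \text{ some member of $S$ beats $z$.}
\end{equation}

There are elections of Condorcet dimension $3$~\cite{ELS15}. A constant upper bound for all elections follows from work of Jiang, Munagala and Wang~\cite{JMW20}. Charikar et al.~\cite{CLR25} reduced the constant to $6$, and Nguyen, Song and Lin~\cite{NSL25} reduced it to~$5$.

\subsection{Spatial Voting in the Plane}

In the spatial model, voters and candidates are points, and a voter prefers the nearer of two candidates. On a line there is always a Condorcet winner~\cite{Black48}, but in the plane there need not be one; see~\cite[Section~4]{LVS}. We consider the plane with the \emph{Manhattan norm} $|x|+|y|$ or the \emph{infinity norm} $\max(|x|,|y|)$.

For these norms, Lassota, Vetta and von Stengel~\cite[Theorems~3 and~5]{LVS} bounded the Condorcet dimension by $4$, by constructing a dominating set. They move the origin to the coordinatewise median of the voters and select the nearest candidate in each quadrant. They then compare Manhattan distances, with cases for the position of the rival candidate and subcases for the position of the voter. Theirs is the only previous proof of the theorem that we know. An earlier version of their paper asserted the bound $3$, which they replaced by $4$ after Langevin found an error.

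Later work on the plane uses $\varepsilon$-nets. De Azevedo and Hennebelle~\cite{AH26} obtained the bound $3$ for the same two norms in the special case where the candidates are the voters themselves, even against challengers placed anywhere in the plane. Their proof is a case analysis on a $4\times4$ grid. For the Euclidean norm and arbitrary candidates they proved the bound $4$, which He~\cite{He26} improved to $3$. These Euclidean bounds round each point of a net to its nearest candidate, a step that fails for our two norms~\cite[Section~5]{AH26}.

\subsection{Our Results}

For elections in the plane under the Manhattan norm or the infinity norm, with strict rankings and $n$ odd, we show the following.
\begin{itemize}
\item There is a dominating set of size at most $4$ (Theorem~\ref{thm:four}). This is the main theorem of~\cite{LVS}. The new proof uses only that balls are squares and that two majorities share a voter.
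\item There is a Condorcet winning set of size at most $3$ (Theorem~\ref{thm:three}). To our knowledge, this has been open since the correction of~\cite{LVS}.
\end{itemize}

Both results come from a half-plane lemma (Lemma~\ref{lem:half}), whose ingredients are familiar. The box property~(\ref{eq:box}) below underlies the observation of Escoffier, Spanjaard and Tydrichov\'a~\cite[Proposition~2]{EST22} that at most four candidates are ever ranked last. That observation is used in~\cite[Proposition~5.9]{AH26} to find a candidate against whom no rival gains more than three quarters of the votes. Intersecting two majorities, to see that a candidate who is never last among three cannot lose to both of the others, is the classical argument for single-peaked and value-restricted preferences~\cite{Black48,Sen66}.

Section~\ref{sec:four} contains the whole proof of the bound $4$. Section~\ref{sec:three} gives the improvement to~$3$.

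\section{An Upper Bound on the Condorcet Dimension: Four Candidates}\label{sec:four}

Under the infinity norm, balls are axis-parallel squares. The same is true under the Manhattan norm once we take $x+y$ and $x-y$ as coordinates, because $|x|+|y|=\max(|x+y|,|x-y|)$. We make this standard change of coordinates~\cite{LW80,LVS} and treat both norms as the infinity norm.

For a nonempty set $T$ of candidates, let $\bx(T)$ be the smallest closed axis-parallel rectangle containing~$T$. We have the following \emph{box property}:
\begin{equation}\label{eq:box}
\text{if some voter prefers every member of $T$ to $c$, then $c\notin\bx(T)$.}
\end{equation}
Indeed, the smallest closed ball centred at that voter and containing $T$ is an axis-parallel square that misses~$c$.

\begin{lem}\label{lem:half}
For every candidate $c$ there is a closed half-plane $H_c$, bounded by the horizontal or the vertical line through $c$, in which no candidate beats~$c$.
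\end{lem}
\begin{proof}
The two lines through $c$ form four closed quadrants (see Figure~\ref{fig:half}). If $a$ and $b$ both beat $c$, then some voter prefers both to $c$, so by~(\ref{eq:box}) they do not lie in opposite quadrants. Hence, from each of the two pairs of opposite quadrants, we can choose one quadrant in which no candidate beats~$c$. The two chosen quadrants are adjacent, and their union is the required half-plane.
\end{proof}

\begin{thm}\label{thm:four}
In the plane with the Manhattan norm or the infinity norm, every election with strict rankings and $n$ odd has a dominating set of size at most $4$. In particular, its Condorcet dimension is at most~$4$.
\end{thm}
\begin{proof}
Each half-plane $H_c$ extends left, right, up or down from its boundary, and half-planes with the same direction are nested. For each direction that occurs, select a candidate whose half-plane is largest. Any unselected candidate $z$ lies in $H_z$, and therefore in $H_c$ for some selected~$c$. Then $z$ does not beat $c$, so $c$ beats~$z$.
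\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.75]
\node at (-3.4,2.4) {(a)};
\filldraw[fill=gray!20] (-1,-2.1) rectangle (2.2,1.1);
\draw[dashed] (-2.7,0)--(2.7,0);
\draw[dashed] (0,-2.6)--(0,2.6);
\node[cand,label=above left:$c$] at (0,0) {};
\node[rival,label=left:$a$] at (1.6,0.65) {};
\node[rival,label=left:$b$] at (-1,-1.5) {};
\node[voter,label=below right:$v$] at (0.6,-0.5) {};
\end{tikzpicture}
\hspace{18mm}
\begin{tikzpicture}[scale=.75]
\node at (-3.4,2.4) {(b)};
\fill[gray!20] (0,-2.6) rectangle (2.7,2.6);
\draw[dashed] (-2.7,0)--(2.7,0);
\draw[thick] (0,-2.6)--(0,2.6);
\node[cand,label=above right:$c$] at (0,0) {};
\node[rival] at (-0.8,1.7) {};
\node[rival] at (-2,0.7) {};
\node[rival] at (-1.3,-1.4) {};
\node at (1.6,1.7) {$H_c$};
\end{tikzpicture}
\caption{The proof of Lemma~\ref{lem:half}. (a) A ball that meets two opposite quadrants contains $c$, so no voter $v$ prefers both $a$ and $b$ to $c$. (b) The candidates that beat $c$, drawn in white, therefore avoid two adjacent quadrants.}\label{fig:half}
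\end{figure}

This completes the proof of the main theorem of~\cite{LVS}. The next remark is not needed for either of our bounds. We write $x(p)$ and $y(p)$ for the coordinates of a point~$p$.

\begin{remark*}
The particular dominating set named in~\cite[Theorem~3]{LVS} can also be read off from half-planes, using the same median majorities as in that paper. Translate so that $x+y$ and $x-y$ both have median zero over the voters. The quadrants of~\cite{LVS} are then the four cones between the diagonals.

For a candidate $c$ in the cone $x\ge|y|$, we may take $H_c=\{x\ge x(c)\}$. To see this, let $z$ lie in that half-plane, and assume by symmetry that $y(z)\ge y(c)$. A majority of the voters $v$ have $x(v)+y(v)\le0$. For these voters the coordinates of $c-v$ have nonnegative sum, so
\[
\|c-v\|_\infty=\max\bigl(x(c)-x(v),\,y(c)-y(v)\bigr)\le\|z-v\|_\infty ,
\]
and $z$ does not beat $c$. In this cone the distance to the origin is $x$. So its candidate nearest the origin is leftmost, and beats all its other candidates. The other three cones are symmetric.
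\end{remark*}

\section{An Upper Bound on the Condorcet Dimension: Three Candidates}\label{sec:three}

Fix a half-plane $H_c$ from Lemma~\ref{lem:half} for every candidate $c$. We say that $c$ \emph{faces} the direction in which $H_c$ extends, and that $c$ \emph{covers} the points of $H_c$, including $c$ itself. A set of candidates covers whatever its members cover. As we have just seen, a set that covers $\mathcal{C}$ is a dominating set.

We will show that if the four candidates are chosen so that none covers another, then three of them form a Condorcet winning set. Such a choice is provided by the theorem of Sands, Sauer and Woodrow~\cite{SSW82} on two-coloured digraphs. We prove the case we need directly, by a form of deferred acceptance~\cite{GS62}.

\begin{lem}\label{lem:kernel}
Suppose that no set of at most three candidates covers $\mathcal{C}$. Then $\mathcal{C}$ is covered by four candidates, one facing each direction, none of which covers another.
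\end{lem}
\begin{proof}
Initially, let $A$ consist of all candidates that face left or right. At all times, let $B$ consist of the candidates that face up or down and are not covered by $A$. While some member of $A$ is covered by $B$, delete it from $A$. As $A$ shrinks, $B$ can only grow, so every deleted candidate stays covered by $B$. When the process ends, $A\cup B$ therefore covers $\mathcal{C}$, and neither of $A$ and $B$ covers a member of the other.

For each direction that occurs in $A\cup B$, keep one member whose half-plane is largest. The candidates kept still cover $\mathcal{C}$, so there are four of them. If one of them covered the one facing the opposite way, then these two would cover the whole plane, contrary to the hypothesis.
\end{proof}

The last ingredient is that, among any four majorities, some three share a voter, since the four sizes sum to more than $2n$. This count also appears in the Euclidean argument of He~\cite[Lemma~3.1]{He26}.

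\begin{thm}\label{thm:three}
In the plane with the Manhattan norm or the infinity norm, every election with strict rankings and $n$ odd has Condorcet dimension at most~$3$.
\end{thm}
\begin{proof}
Suppose not. Then Lemma~\ref{lem:kernel} applies and gives a set $K=\{c_L,c_R,c_U,c_D\}$, whose members face left, right, up and down, respectively. For each index $i$, the set $K\setminus\{c_i\}$ is not a Condorcet winning set. So there are a candidate $z_i$, possibly $c_i$ itself, and a majority $M_i$ that prefers $z_i$ to every member of $K\setminus\{c_i\}$.

Since $z_i$ beats these three members, none of them covers it, and so $c_i$ does. Thus both $z_i$ and $c_i$ are covered by $c_i$ and by no other member of $K$. In coordinates (see Figure~\ref{fig:three}),
\begin{equation}\label{eq:cross}
\begin{aligned}
x(z_L)\le x(c_L)&<x(p)<x(c_R)\le x(z_R) &&\text{for } p\in\{c_U,z_U,c_D,z_D\},\\
y(z_D)\le y(c_D)&<y(p)<y(c_U)\le y(z_U) &&\text{for } p\in\{c_L,z_L,c_R,z_R\}.
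\end{aligned}
\end{equation}
Next, for any nonempty set $I$ of indices,
\begin{equation}\label{eq:one}
\text{if } \bigcap_{i\in I}M_i\neq\emptyset, \text{ then } \bx(\{z_i: i\in I\}) \text{ contains at most one member of } K.
\end{equation}
Indeed, take a voter in the intersection, and choose $j\in I$ so that $z_j$ is her least preferred among the $z_i$ with $i\in I$. She prefers all of these candidates to each member of $K\setminus\{c_j\}$, so~(\ref{eq:box}) excludes those three members from the box.

Some three of the four majorities share a voter. After rotating by a multiple of $90$ degrees, we may assume they are $M_U$, $M_R$ and $M_D$. By~(\ref{eq:cross}),
\[
\bx(\{z_U,z_R,z_D\})=[t,\,x(z_R)]\times[y(z_D),\,y(z_U)],\qquad\text{where } t=\min\bigl(x(z_U),x(z_D)\bigr),
\]
and this box contains $c_R$. By~(\ref{eq:one}) it contains neither $c_U$ nor $c_D$. In view of~(\ref{eq:cross}), both must have $x$-coordinate less than $t$. In particular,
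\[
x(c_U)<x(z_U)\qquad\text{and}\qquad x(c_D)<x(z_D).
\]
This conclusion is symmetric in up and down, so after a reflection we may assume that $y(z_L)\le y(c_L)$. Now
\[
x(z_L)\le x(c_L)<x(c_U)<x(z_U)\qquad\text{and}\qquad y(z_L)\le y(c_L)<y(c_U)\le y(z_U).
\]
Hence $\bx(\{z_L,z_U\})$ contains both $c_L$ and $c_U$. But the majorities $M_L$ and $M_U$ share a voter, which contradicts~(\ref{eq:one}).
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.85]
\fill[gray!20] (-3.2,-0.6) rectangle (0.6,2.6);
\draw[gray] (-2,-3.3)--(-2,3.3);
\draw[gray] (2,-3.3)--(2,3.3);
\draw[gray] (-4.2,1.5)--(4.2,1.5);
\draw[gray] (-4.2,-1.5)--(4.2,-1.5);
\draw[dashed,thick] (0.6,-2.5) rectangle (3.2,2.6);
\node[cand,label=right:$c_L$] at (-2,0.3) {};
\node[cand,label=left:$c_R$] at (2,-0.3) {};
\node[cand,label=below:$c_U$] at (-0.5,1.5) {};
\node[cand,label=below:$c_D$] at (-0.9,-1.5) {};
\node[rival,label=left:$z_L$] at (-3.2,-0.6) {};
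\node[rival,label=right:$z_R$] at (3.2,0.5) {};
\node[rival,label=above:$z_U$] at (0.6,2.6) {};
\node[rival,label=below:$z_D$] at (1.2,-2.5) {};
\end{tikzpicture}
\caption{The proof of Theorem~\ref{thm:three}. The gray lines bound the half-planes of the members of $K$. The dashed box contains $c_R$, so it must miss $c_U$ and $c_D$. The shaded box then contains two members of~$K$.}\label{fig:three}
\end{figure}

\section{Conclusion}

The proofs of Theorems~\ref{thm:four} and~\ref{thm:three} use the norm only through the box property~(\ref{eq:box}). Both theorems therefore hold for any odd number of strict rankings with that property. For instance, each voter $v$ may weight the two issues in her own way, and measure distance by $\max(\alpha_v|x|,\beta_v|y|)$ with $\alpha_v,\beta_v>0$.

Two questions remain for the Manhattan and infinity norms in the plane. Since a Condorcet winner need not exist, the largest possible Condorcet dimension is either $2$ or $3$, and we do not know which. Also, the proof of Theorem~\ref{thm:three} establishes~(\ref{eq:CWS}) but not~(\ref{eq:dom}). Is there always a dominating set of size at most~$3$?

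\end{document}
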